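# Anytime Pattern Mining beyond Intervals: Collapse of Sublattices and a Tight Bound for Convex Patterns

Claude

*Autonomous unpublished manuscript*

**Abstract.** Belfodil, Belfodil and Kaytoue mine interval patterns along a chain of complete sublattices, and state their guarantees for any lattice of patterns. We determine how far this scheme extends to polyhedral and convex patterns on a fixed number $p\ge2$ of attributes. Call a dataset regular if each class is close enough to a density bounded above and below on a cube. (i) Among the lattices of polyhedra with finitely many prescribed facet directions, ordered by inclusion, only interval patterns (up to a linear change of attributes) reach every error $\varepsilon$ with an output size independent of the data. On regular data, exactly the unimodular sets of directions do so. (ii) In the inclusion lattices of octagons and of convex sets, a sublattice with error $\varepsilon$ on regular data is already exhaustive outside a boundary layer of width $O(\varepsilon^{1/p})$. (iii) If convex patterns may be encoded in any lattice, the least output size on regular data is $\exp\Theta(\varepsilon^{-p(p-1)/(p+1)})$, although $\exp O(\varepsilon^{-(p-1)/2})$ sets suffice to approximate all convex sets.

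**Keywords:** Subgroup discovery, Anytime algorithms, Sublattices, Lower bounds

## 1 Introduction

We study which pattern languages can be explored gradually, with an error guarantee at each step. The algorithm `RefineAndMine` of Belfodil, Belfodil and Kaytoue [3] does this for interval patterns. Each of its discretizations defines a complete sublattice of the pattern space. Every pattern is then enclosed between two members of the sublattice, which yields guarantees on *accuracy* and *specificity*. Both guarantees are stated for arbitrary complete lattices, with a view to other languages. They are useful only if the lattice has sublattices that are both precise and small. Natural candidates are convex patterns [4] and polyhedra with prescribed facet directions [18], such as octagons [16].

Sublattices of convex sets have mostly been studied through their identities and embeddings [5,20]. Closer to our question, Cardó [10] asks when finitely many points generate a finite lattice. In the plane, repeatedly intersecting the segments spanned by a point set gives a somewhere dense set, apart from exceptional configurations [14]. With prescribed line directions, three directions generate a discrete set from two points, and four generate a dense one [1,7]. These results start from points, whereas a precise sublattice need not contain any point. On the quantitative side, Bronshtein [6] determined how many sets are needed to approximate all convex sets, with no closure requirement. To our knowledge, the cost of that requirement was not known.

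We give two kinds of answers. When patterns are regions ordered by inclusion, we classify the sets of directions for which the scheme works, and show that it collapses to an almost exhaustive search for octagons and convex sets. A different encoding of the same patterns can avoid the collapse. For convex patterns on regular data, we therefore prove a lower bound for every encoding, together with a matching construction. In the plane the least output size is $\exp\Theta(\varepsilon^{-2/3})$, against $\exp\Theta(\varepsilon^{-1/2})$ in Bronshtein's theorem.

Sec. 2 fixes the definitions. Sec. 3 treats lattices of regions, Sec. 4 treats arbitrary encodings, and Sec. 5 discusses the scope of the results. All proofs are in Appendix A.

## 2 Preliminaries

**Input.** A dataset $\mathcal G$ is a finite family of points of $\mathbb R^p$, split into nonempty classes $\mathcal G^+$ and $\mathcal G^-$. The *trace* of a region is the set of objects lying in it. We write $Q=[-1,1]^p$, and $B(y,s)$ for a closed Euclidean ball.

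Fix $\Lambda\ge2^p$. A dataset in $Q$ is *$\eta$-regular* if there are probability densities $f^\pm:Q\to[1/\Lambda,\Lambda]$ such that, for every convex $K$, the proportion of $\mathcal G^\pm$ in $K$ is within $\eta$ of $\int_{K\cap Q}f^\pm$. Large independent samples from such densities are $\eta$-regular with high probability [17]. Constants may depend on $p$, $\Lambda$ and the template $U$ defined below.

**Steps and their outputs.** A pattern structure [13] consists of a complete lattice $(\mathcal D,\sqsubseteq)$ and a map $\delta:\mathcal G\to\mathcal D$. Its operators are $ext(d)=\{g\mid d\sqsubseteq\delta(g)\}$ and $int(A)=\sqcap_{g\in A}\delta(g)$. The extent of a join is the intersection of the extents.

A step of the scheme of [3] is a complete sublattice $\mathcal L$, which includes the top and bottom patterns. The upper approximation $\overline\psi(d)$ is the most restrictive $c\in\mathcal L$ with $c\sqsubseteq d$. The pattern $core(c)$ is the least restrictive $c^\circ\in\mathcal L$ such that $d\sqsubseteq c^\circ$ whenever $\overline\psi(d)=c$. The step outputs
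$$\mathcal S_{\mathcal L}=\{ext(\overline\psi(int(A)))\mid A\subseteq\mathcal G^+\}.$$

**Guarantees.** An extent $B$ *dominates* an extent $A$ if it has all the positives of $A$ and no negative outside $A$. Let $\mathcal R$ be the set of *relevant* extents, those dominated by no other. For the informedness measure $tpr-fpr$, the two quantities of [3] are
$$specificity(\mathcal S)=\max_{A\in\mathcal R}\min_{B\in\mathcal S}\frac{|A\,\Delta\,B|}{|\mathcal G|},\qquad \overline{accuracy}(\mathcal S_{\mathcal L})=\max_c\,[fpr(c)-fpr(core(c))].$$
Here $tpr$ and $fpr$ are the proportions of positives and negatives covered, and $c$ ranges over the patterns $\overline\psi(int(A))$ with $A\subseteq\mathcal G^+$.

We say that $\mathcal L$ *reaches* $\varepsilon$ if at least one of the two quantities is at most $\varepsilon$ for $\mathcal S_{\mathcal L}$, and that it *secures* $\varepsilon$ if both are. Our lower bounds concern reaching and our upper bounds concern securing.

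**Languages.** A *template* $U$ is a finite spanning set of pairwise non-parallel unit vectors, viewed as linear forms. Put $V=U\cup-U$. The lattice $\mathcal D_U$ consists of the regions $\{x\mid u(x)\in I_u\text{ for all }u\in U\}$, where the $I_u$ are arbitrary intervals. The lattice $\mathcal D_{conv}$ consists of all convex sets.

As for intervals in [3], both lattices are ordered by reverse inclusion and $\delta(g)=\{g\}$. The join is the intersection. The meet is the *hull*, that is, the smallest pattern containing the union. For $d\ne\emptyset$, put $h_v(d)=\sup_{x\in d}v(x)$.

A *circuit* is a minimal linearly dependent subset of $U$. It has at least three elements and carries a relation $\sum\lambda_uu=0$, unique up to a factor. The template is *unimodular* if its vectors can be rescaled so that every circuit has a relation with coefficients $\pm1$. It is *connected* if any two vectors share a circuit. Up to normalization:

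- *intervals* use the forms $x_i$, which are independent;
- *zones* use $x_i$ and $x_i-x_j$, and are unimodular but dependent;
- *octagons* use $x_i$ and $x_i\pm x_j$, and are connected but not unimodular.

## 3 Anytime Mining in Lattices of Regions

### 3.1 Coarse sublattices that are exhaustive

Say that $\mathcal L$ is *$s$-dense* in a set $\Omega$ if, for each $y\in\Omega$, the ball $B(y,s)$ contains a nonempty member of $\mathcal L$. A grid of intervals can be dense at one scale and at no finer scale. Richer languages behave differently.

**Proposition 1.** *Let $\mathcal D$ be $\mathcal D_{conv}$, or $\mathcal D_U$ with $U$ connected and not unimodular. There is a constant $R$ such that every sublattice that is $s$-dense in $B(y,Rs)$ has members of arbitrarily small diameter containing $y$.*

A guarantee on regular data forces density at some scale, and hence at all scales.

**Theorem 1.** *Let $\mathcal D$ be as in Proposition 1. There is a constant $C$ with the following property. If a complete sublattice $\mathcal L$ reaches $\varepsilon$ on an $\varepsilon$-regular dataset, then $\mathcal S_{\mathcal L}$ contains $ext(int(A))$ for every set $A$ of positive objects at distance at least $C\varepsilon^{1/p}$ from the boundary of $Q$.*

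An exhaustive search outputs $ext(int(A))$ for all $A\subseteq\mathcal G^+$. Thus the first step with a small constant error already performs that search on most of the objects, however many there are.

### 3.2 Classifying templates

For a sublattice $\mathcal L$ of $\mathcal D_U$ and $v\in V$, let $T_v$ be the set of finite values $h_v(c)$ over nonempty $c\in\mathcal L$. These are the cut points of $\mathcal L$ in direction $v$. A linear dependence ties together the resolutions of the directions involved.

**Proposition 2.** *For each template there are constants $R,\rho\ge4$ with the following property. Let $\mathcal L$ be a sublattice of $\mathcal D_U$ that is $1$-dense in $B(0,R)$. Let $g_v$ be the infimum of the distances between distinct elements of $T_v\cap[-\rho,\rho]$. Then, for each circuit with relation $\sum\lambda_uu=0$:*

1. *the numbers $|\lambda_u|g_u$ and $|\lambda_u|g_{-u}$, for $u$ in the circuit, are finite and all equal;*
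2. *for $v=\pm u$ with $u$ in the circuit, every open subinterval of $[-1,1]$ longer than $g_v$ meets $T_v$.*

By the first part, positive resolutions force unimodularity. By the second, a refinement made in one place spreads over a whole interval, so the sublattice cannot adapt to concentrated data.

**Theorem 2.** *Let $U$ be a template and $0<\varepsilon<1$. The complete sublattices of $\mathcal D_U$ satisfy the following, for some constants $\gamma,\varepsilon_0>0$.*

1. *If $U$ is linearly independent, then on every dataset one of them secures $\varepsilon$ with $O(\varepsilon^{-2p})$ outputs.*
2. *If $U$ is dependent, then for every $M$ there is a dataset on which reaching $\varepsilon_0$ takes at least $M$ outputs.*
3. *If $U$ is unimodular, then on every $\gamma\varepsilon$-regular dataset one of them secures $\varepsilon$ with $O(\varepsilon^{-2|U|})$ outputs.*
4. *If $U$ is not unimodular, then for every $M$ there is $\eta>0$ such that reaching $\varepsilon_0$ takes at least $M$ outputs on every $\eta$-regular dataset.*

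Part 1 is essentially the equal-frequency discretization used in [3]. Part 2 shows that it extends to no other template.

## 4 Anytime Mining of Convex Patterns under Any Encoding

### 4.1 The least number of outputs

An *encoding of convex patterns* is any pattern structure on $\mathcal G$ whose extents are exactly the traces of convex sets. It may depend on the data and on $\varepsilon$.

**Theorem 3.** *Put $\alpha=p(p-1)/(p+1)$. There are constants $\gamma,C,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

1. *On every $\gamma\varepsilon^p$-regular dataset, in every encoding of convex patterns, a complete sublattice that reaches $\varepsilon$ has at least $\exp(\gamma\varepsilon^{-\alpha})$ outputs. The same bound holds for the size of any intersection-closed family of traces of convex sets with specificity at most $\varepsilon$.*
2. *There is an encoding with a chain of finite complete sublattices, independent of the data and of $\varepsilon$, one member of which secures $\varepsilon$ on every $\gamma\varepsilon$-regular dataset with at most $\exp(C\varepsilon^{-\alpha})$ outputs.*

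Part 1 also covers the full sets of extents along a chain of projections [9,13], since these sets are closed under intersection.

The lower bound adapts the random cap argument that Valtr [19] and Dumitrescu and Tóth [12] use to find points in convex position; see also Bukh and Dong [8]. We apply it to convex sets that only approximate half-spaces. The upper bound rests on the count of lattice polytopes by Bárány and Vershik [2]. Half-spaces with integer normals are a familiar source of intersection-closed families (see, e.g., [15]). Our encoding also provides a sublattice with large cores.

### 4.2 Leaving the language

The lower bound needs the approximating patterns to be convex. Without that condition, closure under intersection does not change the order of the exponent.

**Proposition 3.** *For $0<\varepsilon<1$ there is an intersection-closed family of $\exp O(\varepsilon^{-(p-1)/2})$ subsets of $Q$ such that every nonempty convex $K\subseteq Q$ is contained in a member lying within distance $\varepsilon$ of $K$.*

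This order is optimal even without closure [6]. The members are obtained by removing solid paraboloids from $Q$.

## 5 Discussions and Conclusion

Among templates ordered by inclusion, intervals are the only language in which sublattice refinement has a cost independent of the data. Zones keep this property on regular data, and octagons lose it.

Theorems 1 and 2 concern the inclusion order. For a finite template, one can avoid them by treating the forms of $U$ as new attributes and mining intervals in $\mathbb R^{|U|}$. The resulting regions are in general not closed under hulls. Our results show that some such change of lattice is necessary, and Theorem 3 gives its optimal cost for convex patterns.

The bounds count outputs. They do not restrict algorithms that seek a single best pattern by other means. We have not optimized the constants or their dependence on $p$. We also do not know whether the families of Proposition 3 can be given cores that certify their own error.

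## References

1. Bahr, J., Roth, A.: Subrings of $\mathbb C$ generated by angles. Manuscript (2015)
2. Bárány, I., Vershik, A.M.: On the number of convex lattice polytopes. Geom. Funct. Anal. 2, 381–393 (1992)
3. Belfodil, A., Belfodil, A., Kaytoue, M.: Anytime pattern mining in numerical datasets with guarantees. Conference version: Anytime subgroup discovery in numerical domains with guarantees. In: ECML PKDD (2018)
4. Belfodil, A., Kuznetsov, S.O., Robardet, C., Kaytoue, M.: Mining convex polygon patterns with formal concept analysis. In: IJCAI (2017)
5. Bergman, G.M.: On lattices of convex sets in $\mathbb R^n$. arXiv:math/0409288
6. Bronshtein, E.M.: $\varepsilon$-entropy of convex sets and functions. Siberian Math. J. 17 (1976)
7. Buhler, J., Butler, S., de Launey, W., Graham, R.: Origami rings. J. Aust. Math. Soc. 92 (2012)
8. Bukh, B., Dong, Z.: Convex polytopes in restricted point sets in $\mathbb R^d$. Preprint (2022)
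9. Buzmakov, A., Kuznetsov, S.O., Napoli, A.: Fast generation of best interval patterns for nonmonotonic constraints. In: ECML PKDD (2015)
10. Cardó, C.: Convex hull lattices point generated, arXiv:2407.17210; Finite versus uncountable convex lattices from point configurations, arXiv:2604.09786
11. Dawson, C.M., Nielsen, M.A.: The Solovay–Kitaev algorithm. Quantum Inf. Comput. 6 (2006)
12. Dumitrescu, A., Tóth, C.D.: Finding points in convex position in density-restricted sets. arXiv:2205.03437
13. Ganter, B., Kuznetsov, S.O.: Pattern structures and their projections. In: ICCS (2001)
14. Grüne, A., Kamali, S.: On the density of iterated line segment intersections. Comput. Geom. 40 (2008)
15. Heitzig, J.: Unbiased canonical set-valued oracles via lattice theory. arXiv:2606.26418
16. Miné, A.: The octagon abstract domain. Higher-Order Symb. Comput. 19 (2006)
17. Ranga Rao, R.: Relations between weak and uniform convergence of measures with applications. Ann. Math. Statist. 33 (1962)
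18. Sankaranarayanan, S., Sipma, H.B., Manna, Z.: Scalable analysis of linear systems using mathematical programming. In: VMCAI (2005)
19. Valtr, P.: Convex independent sets and 7-holes in restricted planar point sets. Discrete Comput. Geom. 7 (1992)
20. Wehrung, F., Semenova, M.V.: Sublattices of lattices of convex subsets of vector spaces. arXiv:math/0501324

## A Appendix - Proofs

We use three elementary facts.

**(F1)** The number of outputs is at least the number of distinct sets $ext(c)\cap\mathcal G^+$ with $c\in\mathcal L$. Indeed, for such a set $A$ we have $c\sqsubseteq\overline\psi(int(A))\sqsubseteq int(A)$, so the output for $A$ has positive part $A$.

**(F2)** Suppose that each $c\in\mathcal L$ has some $c^\circ\in\mathcal L$ such that $d\sqsubseteq c^\circ$ whenever $\overline\psi(d)=c$, and such that $ext(c)\setminus ext(c^\circ)$ holds at most a proportion $\varepsilon$ of each class. Then $\mathcal L$ secures $\varepsilon$. Indeed,
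$$ext(c^\circ)\subseteq ext(core(c))\subseteq ext(d)\subseteq ext(c),$$
and every relevant extent has the form $ext(int(A))$ with $A\subseteq\mathcal G^+$.

**(F3)** A nonempty $d\in\mathcal D_U$ contains every $x$ with $v(x)<h_v(d)$ for all $v\in V$. For $v\in V$, the value of $h_v$ on a hull is the supremum of its values on the parts. In $\mathcal D_{conv}$, the latter holds for every $v$.

We prove Proposition 2 first, since Proposition 1 uses it.

### A.1 Proof of Proposition 2

*Proof.* Choose $\kappa\ge1$ with $\sum|\lambda_u|\le\kappa\min|\lambda_u|$ for all circuits. Put $\rho=7\kappa$ and $\rho'=4\kappa^2\rho$. Choose $r>1$ such that every system $w_i(x)=t_i$, with independent $w_i\in V$ and $|t_i|\le\rho'$, has a solution of norm less than $r$. For distinct $v,w\in V$, fix a point $y_{vw}$ with
$$v(y_{vw})\le-\rho'-1,\qquad w(y_{vw})\ge r+1.$$
Let $R$ exceed $\rho'$ and all the norms $|y_{vw}|$. By density, $T_v$ meets $[t-1,t+1]$ whenever $|t|\le R$. Taking $t=0$ and $t=3$ gives $g_v\le5$.

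**Walls.** Let $t=h_v(c)$ with $c\in\mathcal L$ and $|t|\le\rho'$. Take the hull $W$ of $c$ and of a nonempty member in each ball $B(y_{vw},1)$, for $w\ne v$. Then $h_v(W)=t$, and $h_w(W)\ge r$ for $w\ne v$. By (F3),
$$\{x\mid |x|<r,\ v(x)<t\}\subseteq W\subseteq\{x\mid v(x)\le t\}.$$
We call $W\in\mathcal L$ a *wall* at $t$.

**Adding cut points.** Write the circuit as $\sum_{i=0}^m\lambda_iw_i=0$, with $w_i\in V$, $\lambda_i>0$ and $m\ge2$. We claim that
$$t_i\in T_{w_i}\cap[-\rho',\rho']\ \ (1\le i\le m)\quad\Longrightarrow\quad\frac1{\lambda_0}\sum_{i\ge1}\lambda_it_i\in T_{-w_0}.\tag{1}$$
To see this, intersect the walls at $t_1,\dots,t_m$. On the intersection, $-w_0$ is at most the stated value. Take $x$ with $|x|<r$ and $w_i(x)=t_i$, and $z$ with $w_i(z)=1$, for all $i\ge1$. The points $x-\xi z$ lie in the intersection for small $\xi>0$, so the stated value is the supremum. Rule (1) remains valid after permuting the indices or negating all the $w_i$.

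**Part 1.** Take distinct $t,t'\in T_{w_1}\cap[-\rho,\rho]$ with $|t-t'|\le6$. Choose $t_2\in T_{w_2}$ within $1$ of $-\lambda_1t/\lambda_2$, and $t_i\in T_{w_i}\cap[-1,1]$ for $i\ge3$.

Apply (1) with $t_1=t$ and with $t_1=t'$. The results have absolute values at most $\kappa$ and $7\kappa=\rho$, and they differ by $\lambda_1|t-t'|/\lambda_0$. Hence $\lambda_0g_{-w_0}\le\lambda_1g_{w_1}$. By symmetry, $\lambda_ig_{-w_i}=\lambda_jg_{w_j}$ for all $i\ne j$. Since there are at least three indices, all these numbers are equal.

**Part 2.** By symmetry we may take $v=w_0$. Let $P$ be the set of numbers
$$\frac1{\lambda_0}\sum_{i\ge2}\lambda_i(a_i+a_i'),\qquad a_i\in T_{w_i}\cap[-\rho,\rho],\quad a_i'\in T_{-w_i}\cap[-\rho,\rho].$$
They have absolute value at most $2\kappa\rho$.

Let $t\in T_v$ with $|t|\le2\kappa\rho+1$. By (1), the number $(\lambda_0t+\sum_{i\ge2}\lambda_ia_i)/\lambda_1$ belongs to $T_{-w_1}$, and its absolute value is at most $\rho'$. Applying (1) again, to the negated circuit and the $a_i'$, gives
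$$t+P\subseteq T_v.\tag{2}$$

The set $P$ has elements of both signs: take all $a_i,a_i'$ in $[1,3]$, or all in $[-3,-1]$. If $a>0>b$, Dirichlet's approximation theorem gives positive integers $k,l$ with $|ka+lb|$ arbitrarily small. So the closure of the set of finite sums from $P$ is a group. Varying $a_2$ shows that this group has positive elements arbitrarily close to $\lambda_2g_{w_2}/\lambda_0=g_v$. Thus every open interval longer than $g_v$ contains a finite sum from $P$.

Let $J\subseteq[-1,1]$ be such an interval. Take $t\in T_v\cap[-1,1]$ and a finite sum from $P$ lying in $J-t$. Add its nonzero terms to $t$ one at a time. While both signs remain, add a negative term if the current value is nonnegative, and a positive term otherwise. After that, the values move monotonically to a point of $J$. All values have absolute value at most $2\kappa\rho+1$, so by (2) they all belong to $T_v$. □

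### A.2 Proof of Proposition 1

The convex case needs a lemma that halves the scale. Iterating such a step is the principle of the Solovay–Kitaev theorem for groups [11].

**Lemma 1.** *For a large enough constant $M$, every sublattice $\mathcal L$ of $\mathcal D_{conv}$ that is $1$-dense in $B(0,3M)$ has a member $c$ with $0\in c\subseteq B(0,1/2)$.*

*Proof.* We first show that each nonempty compact convex $K\subseteq B(0,3M-2)$ is enclosed in a member lying within distance $3$ of $K$. Take a finite $1$-net of $K+B(0,2)$, and a nonempty member within distance $1$ of each net point. Pick one point in each of these members. In every unit direction $v$, some picked point has value at least $h_v(K)$. So the hull of the members contains $K$, and it lies in $K+B(0,3)$.

Let $w$ and $e$ be orthogonal signed coordinate vectors. Take nonempty members
$$O\subseteq B(Me-2w,1),\qquad O'\subseteq B(2Me+2w,1),$$
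and let $Z$ be their hull. For $t\ge M+1$, put
$$F(t)=\sup\{w(x)\mid x\in Z,\ e(x)\le t\}.$$
This function is concave, nondecreasing, at least $-3$, and eventually positive. Let $t_0=\inf\{t\mid F(t)>0\}$.

A point $x\in(1-\theta)O+\theta O'$ has $w(x)\le4\theta-1$ and $e(x)\ge(1+\theta)M-1$. Hence $t_0\ge5M/4-1$. Since $F(t_0-1)\le0$, concavity at the points $M+1<t_0-1<t_0+4$ gives
$$F(t_0+4)\le\frac{15}{M/4-3}\le\frac1{2\sqrt p}$$
for large $M$.

Enclose the closure of $Z\cap\{e\le t_0+1\}$ as in the first paragraph, and intersect the result with $Z$. This gives $Y_e\in\mathcal L$ with $h_w(Y_e)\le1/(2\sqrt p)$. It contains $O$, where $w<0$, and also a point where $w>0$.

Let $K_w$ be the hull of the $Y_e$ over the $2(p-1)$ choices of $e$. For any points $z_e\in Y_e$, their convex hull meets the line $\mathbb Rw$. Otherwise some $n\perp w$ would satisfy $\langle n,z_e\rangle<0$ for all $e$. But if $e$ is chosen with $\langle n,e\rangle=\|n\|_\infty$, then $\langle n,z_e\rangle\ge(M-p)\|n\|_\infty>0$.

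Choosing all $z_e$ with $w>0$, and then all with $w<0$, shows that $0\in K_w$. The intersection of the $2p$ sets $K_w$ is the required member. □

**Proposition 1 proof.** For $\mathcal D_{conv}$, take $R=6M$. Apply Lemma 1, translated and rescaled, at each point of $B(y,Rs/2)$. It shows that $\mathcal L$ is $s/2$-dense in that ball, and gives a member containing $y$ inside $B(y,s/2)$. The hypothesis now holds with $s/2$ in place of $s$, and we iterate.

For $\mathcal D_U$, normalize to $y=0$ and $s=1$, and apply Proposition 2. Suppose that $g_u>0$ for every $u$ lying in a circuit. Replacing each such $u$ by $u/g_u$ makes the coefficients of every circuit equal in absolute value, so $U$ is unimodular. Therefore
$$U\text{ not unimodular}\ \Longrightarrow\ g_u=0\text{ for some }u\text{ in a circuit}.\tag{3}$$
By connectedness, $g_v=0$ for all $v\in V$. For any $0<\xi<1$, each direction then has a wall at a point of $(0,\xi)$. The intersection of these walls contains $0$. It has diameter $O(\xi)$ because $U$ spans $\mathbb R^p$. □

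### A.3 Proof of Theorem 1

In the next two lemmas, $\mathcal L$ reaches $\varepsilon$ on $\mathcal G$, and $X\subseteq\mathcal G$ is an $\varepsilon$-regular dataset holding at least half of each class.

**Lemma 2.** *Suppose that all extents are traces of convex sets. Let $K$ be a convex set whose trace is an extent. Then there is $c\in\mathcal L$ such that $\operatorname{vol}((K\,\Delta\,K')\cap Q)\le10\Lambda\varepsilon$ for every convex $K'$ with trace $ext(c)$.*

*Proof.* For convex $K_1,K_2$, regularity applied to $K_1$ and $K_1\cap K_2$ gives
$$\operatorname{vol}((K_1\setminus K_2)\cap Q)\le\Lambda(\theta+2\varepsilon).\tag{4}$$
Here $\theta$ may be the proportion of $X^+$, of $X^-$ or of $X$ lying in $K_1\setminus K_2$.

Suppose first that the specificity is at most $\varepsilon$. Let $K''$ be convex, with a relevant trace dominating that of $K$. Then $K\setminus K''$ has no positive and $K''\setminus K$ has no negative. Some output $ext(c)$ differs from the trace of $K''$ on at most $2\varepsilon|X|$ objects.

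Suppose instead that the accuracy bound is at most $\varepsilon$. Put $d=int(K\cap\mathcal G^+)$ and $c=\overline\psi(d)$, and let $K''$ be convex with trace $ext(d)$. Then $K$ and $K''$ have the same positives. Since $ext(core(c))\subseteq ext(d)\subseteq ext(c)$, the extents of $c$ and $d$ differ on at most $2\varepsilon|X^-|$ negatives.

In both cases, (4) bounds the volume of $K\,\Delta\,K''$ in $Q$ by $4\Lambda\varepsilon$, and that of $K''\,\Delta\,K'$ by $6\Lambda\varepsilon$. □

**Lemma 3.** *In $\mathcal D_U$ and in $\mathcal D_{conv}$, the sublattice $\mathcal L$ is $s$-dense in $\{y\mid B(y,s)\subseteq Q\}$, where $s=C_0\varepsilon^{1/p}$ for a constant $C_0$.*

*Proof.* Let $t$ be such that a ball of radius $t/4$ has volume $11\Lambda\varepsilon$. For a constant $\beta\ge1$, there is a pattern $d$ with $B(y,t)\subseteq d\subseteq B(y,\beta t)$. Put $s=4\beta t$, and take $c$ from Lemma 2 with $K=d$.

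If some $z\in B(y,t/2)$ were outside $c$, half of $B(z,t/2)$ would lie in $d\setminus c$. This exceeds the allowed volume, so $B(y,t/2)\subseteq c$.

If $c$ left $B(y,s)$, it would contain a point at distance $s$ from $y$. By convexity it would contain a ball of radius $t/4$ centered at distance $2\beta t$ from $y$. That ball lies in $Q\setminus d$, which again exceeds the allowed volume. □

**Theorem 1 proof.** Take $X=\mathcal G$ and $C=(R+1)C_0$. The case $A=\emptyset$ is trivial. Otherwise, Lemma 3 and Proposition 1 place each object of $A$ in a member of diameter at most $\xi$, for any $\xi>0$. Let $c$ be the hull of these members.

Each object outside $int(A)$ strictly violates an inequality $v(x)\le\max_Av$, where $v\in V$ or, for $\mathcal D_{conv}$, $v$ is a unit vector. By (F3), $h_v(c)\le\max_Av+\xi$. Since $\mathcal G$ is finite, $ext(c)=ext(int(A))$ for small $\xi$. As $c\sqsubseteq\overline\psi(int(A))\sqsubseteq int(A)$, this extent is an output. □

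### A.4 Proof of Theorem 2

*Proof.* **Part 1.** Use $U$ as coordinates. On each axis, choose $O(1/\varepsilon)$ values so that each remaining open gap holds at most a proportion $\varepsilon/(2p)$ of each class. Call the chosen values and the gaps *cells*. The boxes whose sides are unions of consecutive cells form, with $\emptyset$, a complete sublattice of size $O(\varepsilon^{-2p})$.

Obtain $c^\circ$ from $c$ by removing the first and the last cell of each side whenever that cell is a gap. If $\overline\psi(d)=c$, each side of $d$ meets both extreme cells, so $c^\circ\subseteq d$. Now apply (F2).

**Part 3.** Rescale $U$ so that the circuits have coefficients $\pm1$. Let $\mathcal L$ consist of the regions
$$\{x\mid v(x)\le b_v\text{ for all }v\in V\},\qquad b_v\in\tfrac1N\mathbb Z\cup\{\infty\}.$$
By linear programming duality, a finite value $h_v(c)$ equals $\sum\mu_ib_{v_i}$, where $v=\sum\mu_iv_i$, the $v_i$ are independent and $\mu_i>0$. Either $v=v_1$ or this relation comes from a circuit. So all $\mu_i=1$ and $h_v(c)\in\frac1N\mathbb Z$. Hence $\mathcal L$ is closed under arbitrary hulls as well as intersections. It has $O(N^{2|U|})$ extents on data in $Q$.

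If $\overline\psi(d)=c\ne\emptyset$, then $h_v(c)<h_v(d)+1/N$ unless both values are infinite. By (F3), $d$ contains the member $c^\circ$ with bounds $h_v(c)-1/N$. The set $c\setminus c^\circ$ lies in $2|U|$ slabs of width $O(1/N)$, so it holds a proportion $O(1/N+\gamma\varepsilon)$ of each class. Take $\gamma$ small and $N=\lceil1/(\gamma\varepsilon)\rceil$, and apply (F2).

**Parts 2 and 4.** Fix $\varepsilon_0$ so that $s=C_0\varepsilon_0^{1/p}$ satisfies $(R+1)s\le1$, with $R$ from Proposition 2. Let $X$ be $\eta$-regular, with $\eta\le\varepsilon_0$. For part 4, take $\mathcal G=X$. For part 2, let $\mathcal G$ consist of $X$ and the shrunken copy $\tau X$, where $\tau=1/(31M)$.

Let $\mathcal L$ reach $\varepsilon_0$, and measure lengths in units of $s$. By Lemma 3, Proposition 2 applies. We claim that some $v$ in a circuit has $g_v<1/(6M)$.

In part 4 this follows from (3). In part 2, take any $v$ in a circuit. Lemma 3, rescaled and applied to $\tau X$, gives nonempty members in $B(0,\tau)$ and $B(3\tau v,\tau)$. Hence $g_v\le5\tau<1/(6M)$.

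By Proposition 2, for each $0\le j<M$ there is a wall in direction $v$ at a point of $\left(\frac{3j}{6M},\frac{3j+1}{6M}\right)$. The slices of $B(0,1)$ between consecutive intervals are convex and have volume $\Omega(1/M)$. If $\eta$ is small in terms of $M$, each slice contains a positive object. The $M$ walls then cover distinct sets of positives, and (F1) concludes the proof. □

### A.5 Proof of Theorem 3

For the lower bound, write points as $(x,y)\in\mathbb R^{p-1}\times\mathbb R$.

**Lemma 4.** *Let $\ell(x)=\langle a,x\rangle+b$ with $|a|,|b|\le1/8$, and let $H=\{y\le\ell(x)\}$. Let $K\subseteq Q$ be compact and convex, with $\operatorname{vol}((K\,\Delta\,H)\cap Q)\le10\Lambda\varepsilon$ and $\varepsilon$ small. Then there is a function $f$ on $\{|x|\le1/4\}$ such that:*

- *for $|x|\le1/4$ and $y\ge-3/4$, we have $(x,y)\in K$ if and only if $y\le f(x)$;*
- *$f-\ell$ is $\omega$-Lipschitz and $|f-\ell|\le\omega$, where $\omega=C_1\varepsilon$ for a constant $C_1$.*

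*Proof.* Let $t$ be a large constant multiple of $\varepsilon$. Suppose that $|x|\le1/2$ and $-3/4\le y\le\ell(x)-t$. The cylinder
$$\{(x+\xi,\ y+\langle a,\xi\rangle+\tau)\mid|\xi|\le1/4,\ |\tau|\le t\}$$
lies in $H\cap Q$, is symmetric about $(x,y)$, and has volume above $20\Lambda\varepsilon$. If $(x,y)\notin K$, half of it misses $K$, which is impossible. So $K$ contains all such points.

Suppose that $K$ contains $(x,\ell(x)+t')$ with $t'\ge t$. It then contains the cone from that point over the disc $\{(\xi,\ell(\xi)-t)\mid|\xi|\le1/2\}$. The part of the cone outside $H$ is a copy scaled by at least $1/2$, so it has volume $\Omega(t')$. Hence $t'=O(\varepsilon)$.

Put $f(x)=\max\{y\mid(x,y)\in K\}$. On $|x|\le1/2$, the function $f-\ell$ is concave and has absolute value $O(\varepsilon)$. It is therefore $O(\varepsilon)$-Lipschitz on $|x|\le1/4$. □

For the upper bound we use the theorem of Bárány and Vershik [2]: up to affine automorphisms of $\mathbb Z^p$, there are $\exp O(W^{(p-1)/(p+1)})$ full-dimensional convex lattice polytopes of volume at most $W$.

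**Lemma 5.** *Let $\Pi\subset\mathbb R^p$ be an axis-parallel box with integer vertices and volume $W\ge1$. To each $z\in\Pi\cap\mathbb Z^p$ attach an inequality $\Phi(z,x)\le0$, where $\Phi$ is affine in $z$. Suppose that the indices whose inequality holds throughout $Q$ affinely span $\mathbb R^p$. Then systems of these inequalities define $\exp O(W^{(p-1)/(p+1)})$ subsets of $Q$.*

*Proof.* Add to each system the inequalities that hold throughout $Q$. Its solution set depends only on the convex hull of its indices, which is a full-dimensional lattice polytope in $\Pi$. An affine map is determined by the images of $p+1$ independent vertices. So each equivalence class has $O(W^{p+1})$ members in $\Pi$, and the cited theorem gives the bound. □

**Theorem 3 proof, part 1.** Let $I$ index the pairs $(a_i,b_i)\in(4\omega\mathbb Z)^p$ with $|a_i|,|b_i|\le1/8$. Thus $|I|=\Omega(\omega^{-p})$. For each $i$, Lemma 2 gives an extent of $\mathcal L$ whose convex hull $K_i$ satisfies Lemma 4 for $(a_i,b_i)$. Call the resulting function $f_i$.

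Put $r=\theta\omega^{p/(p+1)}$, where $\theta$ is a small constant chosen below. For small $\varepsilon$ we have $r^2<\omega$ and $2\omega\le r\le1/8$.

*A random paraboloid.* Draw $z$ uniformly from the ball $|z|\le1/16$ of $\mathbb R^{p-1}$. Independently, draw $t$ uniformly from $[-1/2,1/2]$. The function
$$\varphi(x)=t-|x-z|^2/2$$
has gradient $a_i$ at $x_i=z-a_i$, and $|x_i|\le3/16$. Put $D_i=\varphi(x_i)-f_i(x_i)$, and call $i$ *tangent* if $r^2\le D_i\le2r^2$. Given $z$, this event has probability $r^2$.

*Counting conflicts.* Two tangent indices $i\ne j$ *conflict* if $\Delta=|a_i-a_j|<4r$. We have
$$D_j-D_i=\langle a_i-a_j,z\rangle+b_i-b_j-\tfrac12(|a_i|^2-|a_j|^2)+E(z),$$
where $|E|\le2\omega$ and $E$ is $2\omega$-Lipschitz. A conflict requires $|D_j-D_i|\le r^2<\omega$. This is impossible if $\Delta=0$, because then $|b_i-b_j|\ge4\omega$.

Otherwise $\Delta\ge4\omega$, and a conflict requires
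$$|b_i-b_j|\le\Delta/16+\Delta/8+3\omega\le\Delta.$$
Given $i$ and $a_j$, this leaves $O(\Delta/\omega)$ values of $b_j$. As $z$ moves in direction $a_i-a_j$, the difference $D_j-D_i$ grows at rate at least $\Delta-2\omega\ge\Delta/2$. So $|D_j-D_i|\le r^2$ has probability $O(r^2/\Delta)$. This event depends only on $z$, so the pair conflicts with probability $O(r^4/\Delta)$.

For each $i$ there are $O((r/\omega)^{p-1})$ choices of $a_j$. The expected number of conflicts is therefore
$$O\!\left(|I|\,(r/\omega)^{p-1}\,r^4/\omega\right)=O(\theta^{p+1})\,|I|r^2.$$
Fix $\theta$ so that this is at most $|I|r^2/2$. The expected number of tangent indices is $|I|r^2$. Delete one index from each conflict. For some $(z,t)$, this leaves
$$m\ge|I|r^2/2=\Omega\!\left(\omega^{-p+2p/(p+1)}\right)=\Omega(\varepsilon^{-\alpha})$$
tangent indices whose points $x_i$ are pairwise at distance at least $4r$.

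*Witness objects.* For each remaining $i$, consider the convex set
$$Z_i=\{(x_i+\xi,\ \varphi(x_i)+\langle a_i,\xi\rangle-\tau)\mid|\xi|\le r/2,\ r^2/4\le\tau\le r^2/2\}.$$
It lies in the part of $Q$ where $|x|\le1/4$ and $y\ge-3/4$. Its volume is $\Theta(r^{p+1})=\Theta(\varepsilon^p)$. For small $\gamma$, it therefore contains a positive object $q_i$.

The set $Z_i$ lies below the graph of $\varphi$, since $|\xi|^2/2\le r^2/8$. It lies strictly above the graph of $f_i$, since for $|\xi|\le r/2$,
$$f_i(x_i+\xi)\le\varphi(x_i)-r^2+\langle a_i,\xi\rangle+\omega r/2\le\varphi(x_i)+\langle a_i,\xi\rangle-3r^2/4.$$
Thus $q_i\notin K_i$.

For a remaining $j\ne i$, the object $q_j$ has horizontal position $x_i+\xi$ with $|\xi|\ge3r$. At that position,
$$\varphi-f_i\le2r^2-|\xi|^2/2+\omega|\xi|<0.$$
Thus $q_j\in K_i$.

The intersections of the traces of the $K_i$ therefore cut out all $2^m$ subsets of the witnesses. These intersections are extents of $\mathcal L$, so (F1) gives the bound.

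For an intersection-closed family with specificity at most $\varepsilon$, the first case of Lemma 2 applies unchanged. The same argument then gives at least $2^m-1$ members. □

**Theorem 3 proof, part 2.** For $1\le j\le p$, $\sigma=\pm1$ and $a\in\mathbb R^{p-1}$, put
$$n_{j\sigma a}(x)=\sigma x_j+\langle a,x'\rangle,$$
where $x'$ is $x$ without its $j$-th coordinate. These forms have norm at least $1$. Every nonzero linear form is a positive multiple of one of them with $a\in[-1,1]^{p-1}$.

*The encoding.* A pattern is a family $b=(b_{j\sigma})$ of functions $[-1,1]^{p-1}\to[-2,2]$ that are $1$-Lipschitz for $\|\cdot\|_\infty$. Put $b\sqsubseteq b'$ if $b\ge b'$ pointwise. This is a complete lattice. For $g\in Q$, let $\delta(g)_{j\sigma}(a)=n_{j\sigma a}(g)/p$. Then $ext(b)$ is the trace of the convex set
$$K(b)=\{x\in Q\mid n_{j\sigma a}(x)\le p\,b_{j\sigma}(a)\text{ for all }j,\sigma,a\}.$$
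Moreover $K(int(A))$ is the convex hull of $A$. So this is an encoding of convex patterns.

*The chain.* Let $\mathcal L_N$ consist of the patterns whose components are finite max–min expressions in the functions $t$ and $t\pm a_k$, with $t\in\frac1N\mathbb Z$. Clipping these generators to $[-2,2]$ changes no such pattern and leaves finitely many generators. So $\mathcal L_N$ is a finite sublattice containing the top and bottom patterns. The values $N=2^i$ give a chain.

*The guarantee.* For a component $f$ of any pattern, consider
$$a\mapsto\min_z\left(\lceil Nf(z)\rceil/N+\|a-z\|_\infty\right),$$
where $z$ ranges over the points of $[-1,1]^{p-1}$ with coordinates in $\frac1N\mathbb Z$. After clipping, this is an admissible component of $\mathcal L_N$ between $f$ and $f+2/N$. Hence $\overline\psi(b)=c$ implies
$$b\ge c^\circ:=\max(c-2/N,-2)\in\mathcal L_N.$$
If $B(x,2p/N)\subseteq K(c)$, then $x\in K(c^\circ)$. So $K(c)\setminus K(c^\circ)$ lies within $2p/N$ of the boundary of a convex subset of $Q$, and has volume $O(1/N)$. By regularity and (F2), $\mathcal L_N$ secures $\varepsilon$ for some $N=2^i=O(1/\varepsilon)$, provided $\gamma$ is small.

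*The count.* Cut $[-1,1]^{p-1}$ by the hyperplanes $a_k\pm a_l\in\frac1N\mathbb Z$, for $k\ne l$, and $2a_k\in\frac1N\mathbb Z$. On each cell the generators are totally ordered, so every component of a member of $\mathcal L_N$ is affine there. The inequalities at the vertices of the cells thus imply all the others.

By Cramer's rule, the coordinates of these vertices and the values taken at them lie in $\frac1{MN}\mathbb Z$, for an integer $M=M(p)$. For each $(j,\sigma)$, we obtain a system as in Lemma 5 with $W=O(N^p)$. The spanning condition holds because values of at least $1$ give inequalities valid throughout $Q$. Combining the $2p$ systems gives $\exp O(N^\alpha)$ extents. □

### A.6 Proof of Proposition 3

*Proof.* Take all subsets of $Q$ defined by systems of inequalities
$$\chi(x):=n_{j\sigma a}(x)-|x'|^2/2\le b,$$
where $a\in[-2,2]^{p-1}$ has coordinates in $\frac1N\mathbb Z$ and $b\in[-4p,4p]\cap\frac1{N^2}\mathbb Z$. This family is closed under intersection. The inequalities with $b\ge3p$ hold throughout $Q$. Lemma 5 applies to each $(j,\sigma)$ with $W=O(N^{p+1})$, so the family has $\exp O(N^{p-1})$ members.

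Let $z\in Q$ be at distance $\Delta>2p/N^2$ from $K$. By separation, some form $n=n_{j\sigma a_0}$ with $\|a_0\|_\infty\le1$ satisfies $n(x)\le n(z)-\Delta$ on $K$. Choose an admissible $a=a_0+z'+\zeta$ with $\|\zeta\|_\infty\le1/N$. For $x\in K$,
$$\chi(x)-\chi(z)=n(x)-n(z)+\langle\zeta,x'-z'\rangle-\tfrac12|x'-z'|^2\le-\Delta+\tfrac12|\zeta|^2<-\frac1{N^2}.$$
So some admissible inequality holds on $K$ and fails at $z$. The smallest member containing $K$ therefore lies within distance $2p/N^2$ of $K$. Taking $N=\lceil\sqrt{2p/\varepsilon}\,\rceil$ completes the proof. □
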